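# Point Identification and Optimal Estimation in Mixed Proportional Hazard Models with Endogenous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-spell mixed proportional hazard model with an unspecified baseline hazard and an unspecified finite-mean frailty that is independent of the covariates. The censoring time is positive and may depend on the covariates and the frailty in any way. Given both, it is independent of the duration. The regression parameters are then point identified, scale included, without a continuous or excluded covariate. If every censoring time is recorded and the covariates have some effect, the whole model is point identified up to the end of follow-up. Without such records, the baseline hazard is in general not identified. We also determine exact minimax rates when the covariates are bounded, the frailty has a bounded moment of integer order $p\ge2$, and the probability of early censoring grows at most linearly in the integrated baseline hazard. The rate for the regression parameters is $n^{-(p-1)/(2p-1)}$ with recorded censoring times and $n^{-(p-1)/(3p-2)}$ without them. One rank-based Poisson regression attains both rates and, when undersmoothed, gives uniformly valid confidence intervals. With recorded times, the rate for a latent survival probability within follow-up is $1/\log n$.

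## 1 Introduction

Much empirical work on unemployment spells and patient survival uses the mixed proportional hazard (MPH) model, which separates the effects of covariates, elapsed time and unobserved heterogeneity. The spells are almost always censored, and the usual estimators require censoring to be unrelated to the heterogeneity. This can fail for attrition. It can also fail for administrative censoring: late entrants are followed for a shorter time, and they may be healthier or more employable than early entrants.

Szydłowski (2019) and Sakaguchi (2024) respond by leaving censoring unrestricted and deriving bounds. Sakaguchi treats the nonparametric MPH model as a transformation model. He obtains an outer set for the regression parameters up to scale and a one-sided bound on the transformation function. In that representation the error has two components: the heterogeneity, and the exponential noise that generates an exit from a given hazard. The bounds guard against dependence of censoring on both. In the staggered-entry example, and in Sakaguchi's simulation designs, censoring depends only on the first.

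In this paper, we determine what this kind of endogeneity costs. The model is

$$P(Y^*>y\mid X,V,C)=\exp\{-\Lambda(y)\,V e^{X'\beta}\},\tag{1.1}$$

where $Y^*$ is the duration, $X$ is a $k$-vector of covariates, $V$ is the unobserved heterogeneity (frailty), $C$ is the censoring time, and $\Lambda$ is the integrated baseline hazard. We specify neither $\Lambda$, nor the law of $V$, nor the law of $C$ given $(X,V)$. As usual, $V$ is independent of $X$ and has a finite mean.

The answer depends on whether $C$ is *recorded*, that is, known also for completed spells. Administrative censoring times are recorded, and attrition times usually are not. In both cases $\beta$ is point identified. If $C$ is recorded, so is the latent survival function up to the end of follow-up, even without covariates. If moreover $\beta\ne0$, then $\Lambda$ on that range and the joint law of $(X,V,C)$ are identified. If $C$ is not recorded, $\Lambda$ and the survival function are in general not identified.

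Our main results give the exact minimax rates. They assume bounded covariates, a bound on $E[V^p]$ for an integer $p\ge2$, a bound $P(\Lambda(C)\le s)\le Ms$ on early censoring, and non-negligible follow-up to a fixed date $y_0$.

| Parameter | $C$ recorded | $C$ not recorded |
|---|---|---|
| $\beta$ | $n^{-(p-1)/(2p-1)}$ | $n^{-(p-1)/(3p-2)}$ |
| $P(Y^*>y_0)$ | $1/\log n$ | not identified in general |

As $p$ grows, the exponents for $\beta$ approach $1/2$ and $1/3$. The first exponent also appears in Ishwaran's (1996) lower bound for the shape parameter of an *uncensored* Weibull mixture. For $p=3$ it gives the rate $n^{-2/5}$, which Horowitz (1999) approaches with a continuous covariate and no endogenous censoring. Our estimator reaches these rates by giving each unit its own smoothing window, set by its censoring time when that time is recorded.

This paper is most closely related to work on bounds under dependent censoring. Besides the two papers above, this includes Peterson (1976) and Willems, Beyhum and Van Keilegom (2025). Those papers allow more general censoring than (1.1), so our results do not contradict theirs.

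Other work obtains point identification by restricting the censoring mechanism or by using richer data. Heckman and Honoré (1989) and Abbring and van den Berg (2003) model the competing risk. Czado and Van Keilegom (2023) use a parametric copula, and Shih, Lo and Wilke (2026) use an exclusion restriction. Independence given a latent variable is combined with recurrent events by Wang, Qin and Chiang (2001), and with proxies by Ying (2022). We use a single spell and none of these devices.

Two of our tools are well established. The use of short durations comes from Elbers and Ridder (1982), Honoré (1990) and the competing risks papers just cited. The stability of extrapolating a Laplace transform was quantified by Brown and Grabovsky (2024). Our extrapolation problem differs from theirs because the time scale is unknown and the observation windows are arbitrarily short.

Section 2 presents the model and the identification results. Section 3 gives the estimator, its asymptotic properties and the minimax rates. Section 4 concludes. The proofs are in Appendices A–D.

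## 2 Model and Identification

Section 2.1 states the assumptions. Section 2.2 treats the regression parameters, and Section 2.3 treats the rest of the model.

### 2.1 Model

A *structure* consists of $\beta$, $\Lambda$ and the law of $(X,V,C)$. Let $Y_0=\min\{Y^*,C\}$, $D=I[Y^*\le C]$ and $\theta=Ve^{X'\beta}$. We observe $(Y_0,D,X)$. In the recorded case we also observe $C$.

**Assumption 2.1.** $\Lambda$ is a continuous increasing bijection of $[0,\infty)$.

**Assumption 2.2.** The units $i=1,\dots,n$ are i.i.d. and satisfy (1.1), with $0<V<\infty$ and $0<C\le\infty$.

**Assumption 2.3.** $V$ is independent of $X$, $E[V]=1$, and $X$ is not concentrated on an affine hyperplane.

Equation (1.1) is equivalent to

$$\log\Lambda(Y^*)=-X'\beta-\log V+\log\varepsilon,$$

where $\varepsilon$ is unit exponential and independent of $(X,V,C)$. The transformation function is therefore $\log\Lambda$.

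**Remark 2.1.** Relative to Sakaguchi (2024), we add the MPH form, the independence of $\varepsilon$ from $C$, and the finite mean of Elbers and Ridder (1982). The second restriction excludes, for example, leaving a survey because a job offer has already arrived. Sakaguchi's simulation designs satisfy it, although their frailty has an infinite mean.

### 2.2 Identification of the Regression Parameters

Censoring changes the frailty distribution of the units at risk in an unknown way, but it needs time to do so. The classical argument at duration zero therefore works without any model for $C$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, the law of $(Y_0,D,X)$ determines $\beta$.*

No scale normalization is needed, and all covariates may be discrete.

### 2.3 Identification of the Transformation Function

Let $\bar c\le\infty$ be the essential supremum of $C$.

**Theorem 2.2.** *Suppose that $C$ is recorded.*

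*(a) Under Assumptions 2.1 and 2.2, $P(Y^*>y\mid X,C)$ is identified for every $y<\bar c$, including $y>C$.*

*(b) If also Assumption 2.3 holds and $\beta\ne0$, then $\Lambda$ on $[0,\bar c)$ and the joint law of $(X,V,C)$ are identified.*

The idea is to measure time by the fraction of long-followed units that have exited. This clock is observable. On it, the survival function of every censoring cohort is analytic, however irregular $\Lambda$ may be. The observed part of each cohort's survival function therefore determines the rest.

The record of $C$ cannot be dispensed with.

**Theorem 2.3.** *Let Assumptions 2.1–2.3 hold, with $X$ bounded and $V$ nondegenerate. Suppose that, on some interval $[0,t_1]$, the hazard of $\Lambda(C)$ given $(X,V)$ exists and lies between two positive constants. Then, for every $y>0$, the law of $(Y_0,D,X)$ determines neither $\Lambda(y)$ nor $P(Y^*>y)$.*

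## 3 Inference

Fix an integer $p\ge2$, a known date $y_0>0$, a closed ball $B\subset\mathbb R^k$ and a constant $M$. Fix also a covariate law $P_X$ with bounded support not contained in an affine hyperplane. Let $\mathcal Q$ be the class of structures with $X\sim P_X$ and $\beta\in B$ that satisfy Assumptions 2.1–2.3 and the following condition.

**Assumption 3.1.**

1. $E[V^p]\le M$.
2. $P(\Lambda(C)\le s)\le Ms$ for all $s>0$.
3. $1/M\le\Lambda(y_0)\le M$ and $E[V\,I[C\ge y_0]]\ge1/M$.

Condition 2 concerns only the marginal law of $C$. It holds, for example, under uniform entry with a baseline hazard bounded away from zero. No smoothness is imposed on the dependence of $C$ on $(X,V)$, which may even be deterministic.

### 3.1 Estimator and Standard Errors

Put $A=C$ if $C$ is recorded and $A=\infty$ otherwise. For a sequence $1\le\ell_n\le\log n$, define two bandwidths and a rate as follows.

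| | $h$ | $h_0$ | $\delta_n$ |
|---|---|---|---|
| $C$ recorded | $n^{-1/(2p-1)}/\ell_n$ | $n^{-p/(2p-1)}$ | $n^{-(p-1)/(2p-1)}$ |
| $C$ not recorded | $n^{-p/(3p-2)}/\ell_n$ | $h$ | $n^{-(p-1)/(3p-2)}$ |

Let $K$ be a Lipschitz function on $[0,\infty)$ that vanishes on $[1,\infty)$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le p-2$. Write $\kappa(u,b)=K(u/b)/b$.

Split the sample into two halves. For a unit $i$ in one half, let $\hat F(y)$ be the fraction of the other half with $Y_0\le y$, $D=1$ and $A\ge y_0$. Define

$$\hat b_i=\min\{h,\max\{h_0,\hat F(A_i)\}\},\qquad \hat Z_i=D_i\,\kappa(\hat F(Y_{0i}),\hat b_i).$$

In the recorded case, a unit's window ends no later than its censoring time unless that time is extremely short. Up to a common factor, $\hat Z_i$ is then nearly unbiased for the unit's own $\theta_i$.

With $\tilde X_i=(1,X_i')'$, let $\hat\vartheta=(\hat\alpha,\hat\beta')'$ maximize

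$$\frac1n\sum_{i=1}^n\big(\hat Z_i\tilde X_i'\vartheta-e^{\tilde X_i'\vartheta}\big),\tag{3.1}$$

and set $\hat\vartheta=0$ if there is no unique maximizer. This is the Poisson pseudo-likelihood of Gourieroux, Monfort and Trognon (1984). It is concave even if some $\hat Z_i$ are negative. Let $\hat\Sigma$ be the lower-right $k\times k$ block of $(n^{-1}\sum_i\tilde X_i\tilde X_i'e^{\tilde X_i'\hat\vartheta})^{-1}$.

### 3.2 Asymptotic Properties

**Theorem 3.1.** *In both observation schemes, the following hold along every sequence of structures in $\mathcal Q$.*

*(a) If $\ell_n=1$, then $\hat\beta-\beta=O_p(\delta_n)$.*

*(b) If $\ell_n\to\infty$, then*

$$\Big(\frac{nh}{\int K^2}\Big)^{1/2}\hat\Sigma^{-1/2}(\hat\beta-\beta)\ \rightsquigarrow\ N(0,I_k).$$

By (b), Wald intervals have asymptotically exact coverage uniformly over $\mathcal Q$. Their length is of order $\delta_n\ell_n^{1/2}$, where $\ell_n$ may diverge arbitrarily slowly.

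### 3.3 Optimal Rates

In this subsection, "$M$ is large" means that $M$ exceeds a constant depending only on $p$, $y_0$, $B$ and $P_X$.

**Theorem 3.2.** *Let $M$ be large, let $\beta^\circ$ be interior to $B$, and let $\mathbf e$ be a unit vector. In each observation scheme there is $c>0$ with the following property. For all large $n$, $\mathcal Q$ contains two structures such that:*

- *their coefficients are $\beta^\circ$ and $\beta^\circ+c\delta_n\mathbf e$;*
- *they have the same $\Lambda$ and the same law of $V$;*
- *the laws of their samples of size $n$ are within total variation distance $1/2$.*

*Consequently, every estimator $\check\beta$ satisfies $\sup_{\mathcal Q}P(|\mathbf e'(\check\beta-\beta)|\ge c\delta_n/2)\ge1/4$ for all large $n$.*

Thus $\delta_n$ is the minimax rate. Because $\mathbf e$ is arbitrary, the lower bound also applies to the scale-normalized coefficients $\beta_j/|\beta_1|$, $j\ge2$. In the proof, the two frailty laws are the same, so the difficulty comes entirely from the unknown censoring mechanism.

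The last result shows that the survival function, although identified, is much harder to learn. Let $\tau=P(Y^*>y_0)$.

**Theorem 3.3.** *Suppose that $C$ is recorded.*

*(a) There are an estimator $\hat\tau$ and a constant $c_1$ such that $\sup_{\mathcal Q}P(|\hat\tau-\tau|>c_1/\log n)\to0$.*

*(b) If $M$ is large, there is $c_2>0$ such that every estimator $\check\tau$ satisfies $\liminf_n\sup_{\mathcal Q}P(|\check\tau-\tau|\ge c_2/\log n)\ge1/2$.*

## 4 Concluding Remarks

When censoring is endogenous only through the frailty, hazard ratios in the finite-mean MPH model can be estimated at polynomial rates. Recorded censoring times carry no information about them under independent censoring. Here, they improve the optimal rate and identify the rest of the model.

The estimator uses the shortest spells, so it needs these to be measured accurately. It also takes $p$ as given. We have not studied its finite-sample performance, and we have not derived rates for $\Lambda$ or for the frailty distribution.

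# Appendix

We write $\lesssim$ and $\asymp$ for relations that hold up to positive constants. These constants do not depend on $n$ or on the structure in $\mathcal Q$. The *exit density* is the sub-density of $Y_0$ on $\{D=1\}$.

## A Proofs of Theorems 2.1–2.3

Tildes mark a second, observationally equivalent structure.

**Proof of Theorem 2.1.** We have

$$\frac{P(Y_0\le y,D=1\mid X)}{\Lambda(y)}=E\Big[\frac{1-e^{-\theta\Lambda(\min\{y,C\})}}{\Lambda(y)}\,\Big|\,X\Big].$$

The integrand is at most $\theta$. Since $C>0$, it tends to $\theta$ as $y\downarrow0$. The left side therefore tends to $e^{X'\beta}$ almost surely.

Comparing the two structures gives $\tilde\Lambda(y)/\Lambda(y)\to e^{X'(\beta-\tilde\beta)}$. This limit is nonrandom, so Assumption 2.3 yields

$$\tilde\beta=\beta,\qquad\lim_{y\downarrow0}\tilde\Lambda(y)/\Lambda(y)=1.\tag{A.1}$$

∎

**Proof of Theorem 2.2.** (a) Put $\psi=\tilde\Lambda\circ\Lambda^{-1}$. Fix $0<y_1<\bar c$, and let $G(s)=E[(1-e^{-\theta s})I[C\ge y_1]]$. Both $G$ and $\tilde G$ are real analytic on $(0,\infty)$ and have positive derivatives. For $y\le y_1$,

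$$G(\Lambda(y))=P(Y_0\le y,D=1,C\ge y_1)=\tilde G(\tilde\Lambda(y)).$$

Hence $\psi=\tilde G^{-1}\circ G$ on $(0,\Lambda(y_1))$. Since $y_1$ is arbitrary, $\psi$ is real analytic on $(0,\Lambda(\bar c))$.

Let $L_{x,c}(s)=E[e^{-\theta s}\mid X=x,C=c]$. The law of $(X,C)$ is observed, and so is survival before $C$. Thus, for almost every $(x,c)$,

$$L_{x,c}(s)=\tilde L_{x,c}(\psi(s))\tag{A.2}$$

for $0<s<\Lambda(c)$. Both sides are analytic on $(0,\Lambda(\bar c))$, so (A.2) holds on this whole interval. Setting $s=\Lambda(y)$ proves (a).

(b) This step follows Elbers and Ridder (1982). Let $L$ be the Laplace transform of $V$. Integrating (A.2) over $c$ and using (A.1) gives $L(\phi s)=\tilde L(\phi\psi(s))$ for almost every value $\phi$ of $e^{X'\beta}$.

There are two such values $\phi_1<\phi_2$. With $q=\phi_1/\phi_2$,

$$\tilde L(\phi_1\psi(s))=L(\phi_2qs)=\tilde L(\phi_2\psi(qs)).$$

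Therefore $\psi(qs)=q\psi(s)$. It follows that $\psi(s)/s=\psi(q^ms)/(q^ms)$ for all $m$, and the right side tends to one by (A.1). So $\psi(s)=s$. Now (A.2) and the uniqueness of Laplace transforms determine the law of $V$ given $(X,C)$. ∎

The next proof and Appendix C use the following construction. Let $\Lambda$ have density $\lambda$, and let $V$ have law $\mu$. Suppose that $t\mapsto R(t,v,x)\exp\{ve^{x'\beta}\Lambda(t)\}$ is a survival function on $(0,\infty]$, and use it as that of $C$ given $(V,X)=(v,x)$. Then, given $X=x$, the survival function of $Y_0$ and the exit density are

$$\int R(t,v,x)\,\mu(dv)\qquad\text{and}\qquad\lambda(t)e^{x'\beta}\int vR(t,v,x)\,\mu(dv).\tag{A.3}$$

These two functions determine the conditional law of $(Y_0,D)$.

**Proof of Theorem 2.3.** Change time so that $\Lambda(t)=t$. Let $R(t,v,x)=P(Y_0>t\mid V=v,X=x)$. Write $E_{t,x}$ and $\mathrm{Cov}_{t,x}$ for moments given $Y_0>t$ and $X=x$.

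Take a smooth function $g\ge0$, not identically zero, with compact support in $(0,\min\{t_1,y\})$. With $w(v)=v/(1+v)$, define

$$\zeta(t,v,x)=\frac{E_{t,x}[V]\,\{w(v)-E_{t,x}[w(V)]\}}{\mathrm{Cov}_{t,x}(V,w(V))},\qquad\tilde R=R\,(1+\epsilon g\zeta),\qquad\tilde\lambda=\frac1{1+\epsilon g}.$$

On compact subsets of $(0,t_1)$, $R$ is within constant factors of $\exp\{-ve^{x'\beta}t\}$, and $|\partial_tR|\lesssim(1+v)R$. Since $V$ is nondegenerate and $w$ is strictly increasing, the covariance is bounded away from zero there. Hence $g\zeta$ is bounded and Lipschitz in $t$, uniformly in $(v,x)$.

The censoring hazard implied by $(\tilde R,\tilde\lambda)$ is the original one plus

$$ve^{x'\beta}(1-\tilde\lambda)-\partial_t\log(1+\epsilon g\zeta).$$

The first term is nonnegative, the second is $O(\epsilon)$, and both vanish off the support of $g$. The new censoring law is therefore valid for small $\epsilon>0$.

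By construction, $\int\tilde R\,d\mu=\int R\,d\mu$ and $\tilde\lambda\int v\tilde R\,d\mu=\int vR\,d\mu$. By (A.3), the two structures are observationally equivalent. They share $\beta$ and $\mu$, while $\tilde\Lambda(y)<\Lambda(y)$. Their survival probabilities at $y$ therefore differ as well. ∎

## B Proof of Theorem 3.1

Define

$$F(s)=E[(1-e^{-\theta s})I[A\ge y_0]],\qquad f_0=F'(0).$$

Assumption 3.1 gives $f_0\asymp1$ and $|F^{(j)}|\lesssim1$ for $j\le p$. Jensen's inequality gives $F'(s)\ge f_0\exp\{-sE[\theta^2]/f_0\}$. Hence

$$F'\asymp1\text{ on }[0,M],\qquad F^{-1}\text{ has }p\text{ bounded derivatives on }[0,F(M)].\tag{B.1}$$

The estimator depends only on the ordering of dates. We may thus change time so that $\Lambda(y)=y$ and $y_0\in[1/M,M]$. Take $n$ so large that $h_0\le h$ and $2h<F(y_0)$.

Put $a=1-1/p$. Hölder's inequality and Assumption 3.1 give

$$E[\theta\,I[F(C)\le t]]\lesssim t^a\qquad(0<t\le2h).\tag{B.2}$$

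In both schemes the bandwidths satisfy $nh_0\to\infty$, $(nh)^{-1/2}=\delta_n\ell_n^{1/2}$, and

$$h^{p-1}+h_0^a=O((nh)^{-1/2}),\qquad h_0^{-1/p}=O(h^{-1}).\tag{B.3}$$

If $\ell_n\to\infty$, both relations in (B.3) hold with $o$ in place of $O$.

We compare $\hat Z$ with the infeasible variable

$$Z=\kappa(F(Y^*),b),\qquad b=\min\{h,\max\{h_0,F(A)\}\}.$$

**Lemma B.1.** *We have*

$$|E[Z\mid X,V,C]-\theta/f_0|\lesssim(\theta+\theta^p)h^{p-1},\qquad E[Z^2\mid X,V,C]\lesssim\theta/b.$$

*Moreover, $E[\theta b^{-1}I[b<h]]\lesssim h_0^{-1/p}$ and $E[\theta/b]\lesssim1/h$.*

*Proof.* Given $(X,V,C)$, the variable $F(Y^*)$ has density $q(u)=-\frac{d}{du}e^{-\theta F^{-1}(u)}$, and $q(0)=\theta/f_0$. By (B.1), $|q^{(j)}|\lesssim\theta+\theta^{j+1}$ on $[0,2h]$ for $0\le j\le p-1$.

The two conditional moments are $\int_0^1K(t)q(bt)\,dt$ and $b^{-1}\int_0^1K(t)^2q(bt)\,dt$. Taylor's formula and the conditions on $K$ give the first two claims.

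Next, $b^{-1}=h^{-1}+\int_{h_0}^ht^{-2}I[b<t]\,dt$, and $b<t\le h$ implies $F(C)<t$. By (B.2),

$$E[\theta b^{-1}I[b<h]]\lesssim h^{a-1}+\int_{h_0}^ht^{a-2}\,dt\lesssim h_0^{-1/p}.$$

The last claim follows from (B.3). ∎

For either half-sample and $t\in[h_0,h]$, let

$$\Delta(t)=t^{-1}\sup\{|\hat F(y)-F(y)|:F(y)\le2t\},\qquad\mathcal E=\Big\{\sup_{t\in[h_0,h]}\Delta(t)\le1/2\Big\}.$$

**Lemma B.2.** *We have $E[\Delta(t)]\lesssim(nt)^{-1/2}+h_0^a$ and $P(\mathcal E)\to1$. On $\mathcal E$, every unit in the other half satisfies*

$$|\hat Z-Z|\lesssim b^{-1}I[F(Y^*)\le2b]\,\big(\Delta(b)+I[F(C)<h_0]\big).\tag{B.4}$$

*Proof.* The number of exits that $\hat F$ counts up to $F^{-1}(2t)$ is binomial, with success probability at most $2t$. Condition on this number and apply the Dvoretzky–Kiefer–Wolfowitz inequality. This gives $E\sup|\hat F-E\hat F|\lesssim(t/n)^{1/2}$ over that range.

In the recorded case, $E\hat F=F$ on that range. In the other case, $t=h_0$ and

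$$0\le F(y)-E\hat F(y)=P(C<Y^*\le y)\le y\,E[\theta I[C\le y]]\lesssim t\,h_0^a.$$

This proves the first claim.

Since $t\Delta(t)$ is nondecreasing, $\sup_t\Delta(t)\le2\sum_j\Delta(2^{-j}h)$, where the sum is over $j\ge0$ with $2^{-j}h\ge h_0$. The expectation of this sum is $\lesssim(nh_0)^{-1/2}+h_0^a\log n\to0$. Hence $P(\mathcal E)\to1$.

Now work on $\mathcal E$. If $F(A)\le2b$, then $|\hat b-b|\le b\Delta(b)$. If $F(A)>2b$, then $b=h$ and $\hat F(A)\ge3h/2$, so $\hat b=b$. In either case $b/2\le\hat b\le3b/2$.

If $F(y)>2b$, then $\hat F(y)\ge3b/2$, so $\kappa(\hat F(y),\hat b)$ and $\kappa(F(y),b)$ both vanish. If $F(y)\le2b$, they differ by $\lesssim\Delta(b)/b$, because $\kappa$ has Lipschitz constant $\lesssim b^{-2}$ when its second argument is at least $b/2$. This bounds $|\hat Z-DZ|$.

Finally, $(1-D)Z\ne0$ requires $F(C)<F(Y^*)<b$. In both schemes this forces $F(C)<h_0$. ∎

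**Proof of Theorem 3.1.** (a) We have $P(F(Y^*)\le2b\mid X,V,C)\lesssim\theta b$, and the function $\Delta$ is independent of the unit. For any event $G$ determined by $(X,V,C)$, the two lemmas and the Cauchy–Schwarz inequality give

$$E[I_{\mathcal E}I_G|\hat Z-Z|]\lesssim E[\theta I_G(nb)^{-1/2}]+h_0^a\lesssim\Big(\frac{E[\theta I_G]}{nh}\Big)^{1/2}+h_0^a.\tag{B.5}$$

Let $\vartheta_0=(-\log f_0,\beta')'$, so that $E[\theta\mid X]/f_0=e^{\tilde X'\vartheta_0}$. By (B.3), (B.5) and Lemma B.1, the gradient of (3.1) at $\vartheta_0$ satisfies

$$S_n=\frac1n\sum_i\tilde X_i\big(\hat Z_i-e^{\tilde X_i'\vartheta_0}\big)=O_p((nh)^{-1/2}).$$

The negative Hessian of (3.1) is $n^{-1}\sum_i\tilde X_i\tilde X_i'e^{\tilde X_i'\vartheta}$. With probability tending to one, it is uniformly positive definite and Lipschitz on the unit ball around $\vartheta_0$. By concavity, a unique maximizer then exists, and

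$$\hat\vartheta-\vartheta_0=H^{-1}S_n+o_p((nh)^{-1/2}),\qquad H=E[\tilde X\tilde X'\theta]/f_0.$$

This proves (a).

(b) Let $\xi$ consist of the last $k$ coordinates of $H^{-1}\tilde X$. The first column of $H$ is $E[\tilde X\theta]/f_0$, so $E[\xi\theta]=0$. Therefore

$$\hat\beta-\beta=\frac1n\sum_i\xi_i\hat Z_i+o_p((nh)^{-1/2}).$$

We show that $\hat Z_i$ can be replaced by $Z_i$. For units in $G=\{F(C)\le2h\}$, this follows from (B.2), (B.3) and (B.5).

For the remaining units, on $\mathcal E$ we have $\hat Z-Z=d(Y^*)$, where $d(y)=\kappa(\hat F(y),h)-\kappa(F(y),h)$. The function $d$ is supported on $\{F\le2h\}$ and satisfies $|d|\lesssim\Delta(h)/h$. On this support, $E[\xi\theta]=0$ and (B.2) imply

$$\|E[\xi\theta e^{-\theta y}I_{G^c}]\|\lesssim h+h^a.$$

Condition on the half-sample that defines $\hat F$. The average of $\xi\,d(Y^*)I_{G^c}$ over the other half has mean $\lesssim\Delta(h)h^a$ and variance $\lesssim\Delta(h)^2/(nh)$. Since $\Delta(h)=O_p((nh)^{-1/2})$, this average is $o_p((nh)^{-1/2})$.

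It remains to treat the i.i.d. average of $\xi Z$. Its mean is $O(h^{p-1})$. The part with $b<h$ has variance $\lesssim h_0^{-1/p}/n=o(1/(nh))$. The summands with $b=h$ are $O(1/h)$, have bounded mean, and satisfy

$$h\,E[\xi\xi'Z^2I[b=h]]=\Sigma\int K^2+o(1),\qquad\Sigma=E[\xi\xi'\theta]/f_0.$$

Lindeberg's theorem applies because $nh\to\infty$. Finally, $\Sigma$ is the lower-right block of $H^{-1}$, so $\hat\Sigma-\Sigma=o_p(1)$. ∎

## C Proof of Theorem 3.2

We take $\Lambda(y)=y$ and drop the normalization $E[V]=1$. In each construction, $E[V]$ is common to the two structures and stays between positive constants. Normalizing it therefore changes the constants in Assumption 3.1 by bounded factors.

Given $X=x$, measure time by $t=e^{x'\beta^\circ}y$. The exit hazard is then $\rho V$, where $\rho=e^{x'(\beta-\beta^\circ)}$. Write $\delta=\delta_n$, and fix a small $\epsilon>0$. Implied constants below do not depend on $\epsilon$. For $c$ small enough, the two coefficient vectors correspond to $\rho=1$ and to $|\rho-1|\le\epsilon\delta$.

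It suffices to construct one law of $V$ and, for each such $\rho$, a censoring rule whose observable law is close to that for $\rho=1$. Put $v=\delta^{-1/(p-1)}$, and note that $\delta v\le1$.

### C.1 Recorded Censoring

We pass the change in hazards to ever rarer and frailer units with ever shorter follow-up.

*The frailty law.* For $j=0,1,2$, let $v_j=v^{j/2}$ and $t_j=\delta/v_j$. Let $w_j=v_j^{-p}$ for $j=1,2$, and $w_0=1-w_1-w_2$. For large $n$, $t_j\le w_j\le1/v_j$. Define densities on $(0,\infty)$ by

$$\omega(z)=(p+2)(1+z)^{-p-3},\qquad\omega_j(z)=\omega(z/v_j)/v_j.$$

Let $V$ have density $\mu=\sum_jw_j\omega_j$. Then $E[V]\asymp1$ and $E[V^p]\lesssim1$.

The density of $\rho V$ is $\mu+\sum_jd_j$, where $d_j(z)=w_j\{\omega_j(z/\rho)/\rho-\omega_j(z)\}$. The form of $\omega$ gives

$$\int d_j=0,\qquad|d_j|\lesssim\epsilon\delta w_j\omega_j\le\epsilon t_j\omega_j.$$

*Moment matching.* Fix bounded functions $g_1,g_2$ supported on $[0,1]$ such that $\int z^lg_m(z)\,dz=I[l=m]$ for $l=0,1,2$. Starting from $\sigma_0=d_0$, define for $j=0,1$

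$$\sigma_j^*(z)=\sum_{m=1}^2\Big(\int u^m\sigma_j(u)\,du\Big)\frac{g_m(z/v_{j+1})}{v_{j+1}^{m+1}},\qquad\sigma_{j+1}=d_{j+1}+\sigma_j^*.$$

Set $\sigma_2^*=0$. All these functions integrate to zero. For $j=0,1$, the functions $\sigma_j$ and $\sigma_j^*$ have the same first and second moments. Since $t_j(v_j/v_{j+1})^m\le t_{j+1}$ for $m\ge1$, induction gives

$$|\sigma_j|\lesssim\epsilon t_j\omega_j,\qquad|\sigma_j^*|\lesssim\epsilon t_{j+1}\omega_{j+1}.$$

Here and below, terms with index 3 are zero.

*The censoring rule.* Let $\nu_j=(t_j\omega_j+t_{j+1}\omega_{j+1})/2$. We specify the joint law of the hazard $\rho V$ and the censoring time through four cohorts:

- for $j=0,1,2$, the cohort censored at $t_j$ has hazard sub-density $\nu_j+\sigma_j-\sigma_j^*$;
- the uncensored cohort has hazard sub-density $\mu-\sum_j\nu_j$.

These functions are nonnegative for small $\epsilon$. They sum to $\mu+\sum_jd_j$, so $V$ has density $\mu$ for every $\rho$ and is independent of $X$. Cohort $j$ has mass at most $t_j$, and this mass does not depend on $\rho$. The uncensored sub-density is at least $\omega/2$. Thus Assumption 3.1 holds.

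*The distance.* The uncensored cohort does not depend on $\rho$. In cohort $j$, the exit density differs from its value at $\rho=1$ by

$$\int ze^{-zt}(\sigma_j-\sigma_j^*)(z)\,dz,\qquad t\le t_j.$$

For $j=0,1$, use the matched moments and $|ze^{-zt}-z+z^2t|\le z^3t^2$. The difference has $L^1[0,t_j]$ norm

$$\lesssim\epsilon\delta v_{j+1}^2t_j^3=\epsilon\delta^3vt_j\le\epsilon\delta^3\le\epsilon\delta^2/v.$$

For $j=2$, the norm is at most $t_2\int z|\sigma_2|\lesssim\epsilon\delta^2/v$.

The cohort masses are fixed, so the probabilities of being censored differ by no more than these norms. Since $\delta^2/v=1/n$, the total variation distance for $n$ observations is $\lesssim\epsilon$.

### C.2 Unrecorded Censoring

Here censoring cancels the change in hazards exactly after a short initial period.

*The frailty law.* Let $v_0=1$, $v_1=v$, $w_1=v^{-p}=\delta/v$ and $w_0=1-w_1$. Group $j\in\{0,1\}$ consists of the frailty values $v_j$ and $2v_j$, each with probability $w_j/2$. Then $E[V]\asymp1$ and $E[V^p]\lesssim1$.

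*The censoring rule.* For every $\rho$, prescribe the masses at risk in the two groups to be

$$S_0(t)=w_0e^{-4t},\qquad S_1(t)=w_1\exp\{-4vt-\min(t/w_1,1)\}.$$

Their decay rates are $m_0=4$ and $m_1(t)=4v+w_1^{-1}I[t<w_1]$. With $\chi(u)=\max\{1-u,0\}$, put

$$d_0(t)=w_0\chi(vt),\qquad d_1(t)=(w_0+\delta)\chi(t/w_1)-d_0(t).$$

Prescribe the share of the value $2v_j$ among those at risk in group $j$ to be

$$\pi_j(t)=\frac3{2\rho}\Big(1+(\rho-1)\frac{d_j(t)}{v_jS_j(t)}\Big)-1.$$

Since $d_j(0)=v_jw_j$, we have $\pi_j(0)=1/2$, as required.

Both $d_j$ are bounded and vanish after $1/v$. On $[0,1/v]$, we have $v_0S_0\asymp1$ and $v_1S_1\asymp\delta$. Also, $|d_0'|\le v\le1/\delta$ and $|d_1'|\lesssim m_1$. Therefore

$$|\pi_j-1/2|\lesssim\epsilon,\qquad|\pi_j'|\lesssim\epsilon m_j.$$

The masses $S_j\pi_j$ and $S_j(1-\pi_j)$ thus decay at rates $m_j(1+O(\epsilon))$. Their exit hazards are at most $2\rho v_j\le\rho m_j/2$. For small $\epsilon$, the implied censoring hazards lie in $[0,2m_j]$, so the construction in (A.3) applies. Assumption 3.1 holds because $\sum_jw_j\sup m_j\lesssim1$ and group 0 has a bounded censoring hazard.

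*The distance.* The survival function of $Y_0$ is $S_0+S_1$ for every $\rho$. The exit density is

$$\sum_j\rho v_jS_j(1+\pi_j)=\frac32\sum_jv_jS_j+\frac32(\rho-1)(w_0+\delta)\chi(t/w_1).$$

The exit and censoring densities therefore differ from their values at $\rho=1$ only on $[0,w_1]$, and there by $\lesssim\epsilon\delta$. At $\rho=1$, both are at least $\frac32S_0\gtrsim1$ on that interval.

Hence the $\chi^2$ divergence for one observation is $\lesssim\epsilon^2\delta^2w_1=\epsilon^2/n$. By Pinsker's inequality, the total variation distance for $n$ observations is $\lesssim\epsilon$.

In both schemes, a small $\epsilon$ makes the distance at most $1/2$. The last assertion of the theorem is Le Cam's two-point bound. ∎

## D Proof of Theorem 3.3

Let $F$ be as in Appendix B, with $A=C$. Write $\mathbb D(u,r)$ for the open complex disc whose diameter is the real interval $(u,u+r)$.

**Lemma D.1.** *There is $r>0$, depending only on $\mathcal Q$, such that for every $u\in[0,F(M)]$ the function $F^{-1}$ extends analytically to $\mathbb D(u,r)$ with positive real part.*

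*Proof.* Write $u=F(s_0)$ and $f=F'(s_0)$. There are constants $c_0,M_2>0$ such that $f\ge c_0$ and $|F''|\le M_2$ on the right half-plane. Set $r=c_0^2/(4M_2)$.

If $\zeta\in\mathbb D(0,r)$, then $|\zeta|^2<r\operatorname{Re}\zeta$. On the circle $|s-\zeta/f|=\operatorname{Re}\zeta/(2f)$, we therefore have

$$|F(s_0+s)-u-fs|\le\frac{2M_2|\zeta|^2}{f^2}<\frac{\operatorname{Re}\zeta}2=|fs-\zeta|.$$

By Rouché's theorem, $F(s_0+s)=u+\zeta$ has exactly one root inside the circle. By symmetry, this root is real when $\zeta$ is real.

All these roots lie in the convex set $\{\operatorname{Re}s>0,\ |s|<f/M_2\}$. There $\operatorname{Re}F'(s_0+s)>0$, so $F(s_0+\cdot)$ is injective and its inverse is analytic. ∎

The next lemma is a case of the classical two-constants theorem.

**Lemma D.2.** *Let $\varphi$ be analytic with $|\varphi|\le1$ on $\mathbb D(u,r)$. If $|\varphi|\le\eta\le1$ on $(u,u+b]$, where $0<b\le r/2$, then $|\varphi|\le\eta^{b/(2r)}$ on $(u,u+r/2]$.*

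*Proof.* Put $w=(z-u)/(u+r-z)$ and $b'=b/(r-b)\le1$. The map $\zeta=(w^2-b'^2)^{1/2}$ takes the disc slit along $(u,u+b]$ conformally onto the right half-plane. The slit corresponds to $(-ib',ib')$, and points of $(u+b,u+r/2]$ go into $(0,1]$.

At such points the Poisson inequality gives $\log|\varphi|\le\frac2\pi\arctan(b'/\zeta)\log\eta$. Finally, $\frac2\pi\arctan(b'/\zeta)\ge b'/2\ge b/(2r)$. ∎

Let $\|P-\tilde P\|$ be the largest difference between two laws over the events $\{C\in J\}$ and $\{Y_0\le y,D=1,C\in J\}$. Here $y\le y_0$, and $J\subset(0,\infty]$ is an interval.

**Lemma D.3.** *For all sufficiently small $\epsilon$, any two structures in $\mathcal Q$ with $\|P-\tilde P\|\le\epsilon$ satisfy $|\tau-\tilde\tau|\lesssim1/\log(1/\epsilon)$.*

*Proof.* Let $L=\log(1/\epsilon)$. For $j\ge1$ with $2^j\le L$, put

$$J_j=\{y:2^{-j}\le\Lambda(y)/\Lambda(y_0)<2^{1-j}\}.$$

Under both structures, $C\in J_j$ has probability $\lesssim2^{-j}$, and $C$ lies below all the $J_j$ with probability $\lesssim1/L$. Units with $C\ge y_0$ contribute at most $\epsilon$ to $|\tau-\tilde\tau|$. It remains to bound the contribution of each $J_j$.

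Define

$$g_j(u)=E[(1-e^{-\theta F^{-1}(u)})I[C\in J_j]],$$

and define $\tilde g_j$ likewise, with the same set $J_j$. Then $P(Y^*\le y,C\in J_j)=g_j(F(\Lambda(y)))$.

For $y\le y_0$, the clocks $F(\Lambda(y))$ and $\tilde F(\tilde\Lambda(y))$ differ by at most $\epsilon$. Let $u(y)$ be the smaller of the two. By (B.1), $g_j$ and $\tilde g_j$ are Lipschitz on the ranges of their clocks. Hence

$$P(Y^*\le y,C\in J_j)-\tilde P(Y^*\le y,C\in J_j)=(g_j-\tilde g_j)(u(y))+O(\epsilon).\tag{D.1}$$

For $y\le\inf J_j$, the event on the left is observed. Thus $|g_j-\tilde g_j|\lesssim\epsilon$ on $[0,c2^{-j}]$, for a constant $c\in(0,r]$.

By Lemma D.1, $g_j-\tilde g_j$ is analytic and bounded by $c'2^{-j}$ on every $\mathbb D(u,r)$ with $0\le u\le u(y_0)$, for a constant $c'$. Put $\varphi=2^j(g_j-\tilde g_j)/c'$. For small $\epsilon$, we have $|\varphi|\le e^{-L/2}$ on $(0,c2^{-j}]$.

Apply Lemma D.2 first with $u=0$ and $b=c2^{-j}$. Then apply it successively with $b=r/4$ and $u=r/4,2r/4,\dots$, until $u(y_0)$ is covered. Since $u(y_0)\le1$, this takes at most $4/r$ further steps. We obtain $|\varphi(u(y_0))|\le\exp\{-c''2^{-j}L\}$ for a constant $c''>0$. By (D.1),

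$$|\tau-\tilde\tau|\lesssim\frac1L+\epsilon\log L+\sum_{j\ge1}2^{-j}\exp\{-c''2^{-j}L\}\lesssim\frac1L.$$

∎

**Proof of Theorem 3.3.** (a) Let $\hat\tau$ be the supremum of $\tau$ over the structures in $\mathcal Q$ whose observable law is within $n^{-1/3}$ of the empirical law in $\|\cdot\|$. Set $\hat\tau=0$ if there are none.

The class and the distance are invariant under continuous increasing time changes that fix $y_0$. So $\hat\tau$ depends only on the $D_i$ and on the ordering of the $Y_{0i}$, the $C_i$, $y_0$ and $\infty$. In particular, it is measurable.

The events defining $\|\cdot\|$ form a Vapnik–Chervonenkis class. The true structure is therefore included with probability tending to one, uniformly over $\mathcal Q$. Now apply Lemma D.3 with $\epsilon=2n^{-1/3}$.

(b) Let $m=2p+2$, and let $\omega$ be the probability density on $\mathbb R$ proportional to $(\sin(w/m)/w)^m$. It has a finite moment of order $2p$. Its characteristic function $\hat\omega$ is nonnegative and supported on $[-1,1]$. Since $\hat\omega$ vanishes near 2, the functions $\omega_\pm(w)=\omega(w)(1\pm\cos2w)$ are probability densities with the same second moment.

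Fourier inversion gives

$$f(s):=\int e^{-sw^2}\cos(2w)\,\omega(w)\,dw=\frac1{\sqrt{4\pi s}}\int_{-1}^1e^{-(2-\zeta)^2/(4s)}\hat\omega(\zeta)\,d\zeta.$$

Thus $f$ is positive on $(0,\infty)$, increases on $(0,1/2]$, and satisfies $f(s)\lesssim e^{-1/(8s)}$.

Fix $\beta\in B$, take $\Lambda(y)=y$, and let $b=c/\log n$. Define two structures, each with $(V,C)$ independent of $X$:

- with probability $1-b$, $(V,C)=(1,\infty)$;
- with probability $b$, $(V,C)=(W^2,b)$, where $W$ has density $\omega_+$ in the first structure and $\omega_-$ in the second.

After their common mean is normalized as in Appendix C, both structures belong to $\mathcal Q$.

In the cohort $C=b$, their conditional survival functions differ by $2f(e^{X'\beta}y)$. For small $c$, the total variation distance for one observation is therefore $2bE[f(e^{X'\beta}b)]\lesssim n^{-2}$. Their values of $\tau$ differ by $2bE[f(e^{X'\beta}y_0)]\asymp1/\log n$. Le Cam's two-point bound completes the proof. ∎
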